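# THE PRICE OF A CERTIFICATE: POINTWISE EXCESS BITS AND QUERY BUDGETS IN PARALLEL DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A parallel step of a masked diffusion model samples $m$ positions from the product $Q$ of their marginals in place of their joint law $P$. Clamped forward passes can certify that the resulting error is small, but the tightest certificates are known only for prescribed queries at one anchor. We ask what $N$ freely chosen passes can certify. The answer is governed by the *pointwise excess bits* $e(x)$, the total marginal surprisal of a sequence minus its largest term. For every full-support law and every vocabulary, the best total-variation certificate is $1-\sum_{e(x)\le\log N}\min\{P(x),Q(x)\}$, up to an additive $\eta$ and a factor in $N$ that is polynomial in $\log N$, $\log m$ and $1/\eta$. One round of queries, drawn from the marginals alone, attains this value. For independent positions over a bounded vocabulary, the corresponding total-correlation certificate is $\mathbb E(e(X)-\log N)_+$. Both constructions clamp overlapping pools of positions to their most likely tokens. Pooling can repay its cost: on a source of $n$ confident positions, certified decoding with pools takes $O(\log n)$ passes at fixed accuracy, whereas anchor queries take $\Omega(n)$.

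## 1 INTRODUCTION

Committing several masked positions at once discards their dependence. Ben-Hamu et al. (2025) bound the loss by the excess bits, the sum of the marginal entropies minus the largest one. Anonymous (2026) places this bound in a hierarchy. At each level, the tightest certificate is the largest total correlation among joint laws that match the observations, which are entropies, marginal vectors, or the conditionals of an anchor position. On the sources tested there, most of the remaining slack is due to missing query information, and depth-2 queries cost more passes than they save.

That hierarchy fixes the queries and optimizes the bound. A sampler, however, pays for passes and may clamp any positions to any values. We ask how much of a parallel step can be certified by the best use of $N$ passes (Table 1). Our contributions are as follows.

- **Anchors and pools** (Section 3). For confident positions, anchor queries improve the certificate by only about one position per pass. In contrast, $O(\log m)$ pooled passes determine the joint law up to an error caused only by outcomes with two or more non-modal tokens.
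- **The best certificate under a budget: main result** (Section 4.1). We give matching bounds in total variation for every full-support law. The lower bound holds even for queries chosen with knowledge of $P$, and the upper bound uses only its marginals.
- **Total correlation** (Section 4.2). We bracket the best certificate for every such law and obtain matching bounds for independent positions over a bounded vocabulary.
- **When queries pay** (Section 5). For confident independent positions, we compute the trade-off at every polynomial budget and prove an exponential saving in the cost of certified decoding.

Table 1: Best certificates for $m$ independent Bernoulli$(\lambda/m)$ positions as $m\to\infty$, with $Y\sim\mathrm{Poisson}(\lambda)$ (Corollary 8). The true error is zero in every row.

| Passes $N$ | Total variation | Total correlation $/\log m$ |
|---|---|---|
| $o(m)$, anchored | at least $\Pr(Y\ge1)$ | $\lambda$ |
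| $\log m-\omega(1)$, arbitrary | at least $\Pr(Y\ge1)$ | $\lambda$ |
| $\omega(\log m)$ and $m^{o(1)}$, arbitrary | $\Pr(Y\ge2)$ | $\mathbb E(Y-1)_+$ |
| $m^{\alpha}$ with $\alpha>0$, arbitrary | $\Pr(Y>1+\alpha)$ for noninteger $\alpha$ | $\mathbb E(Y-1-\alpha)_+$ |

**Relation to prior work.** The notion of a tightest certificate is that of Anonymous (2026). PUNT (Azangulov et al., 2026) already uses $O(\log m)$ passes indexed by binary codes. It tests independence at a sampled point under a stability assumption, whereas our certificates bound the error of the whole step and assume nothing about the dependence. Kawata et al. (2026) share probes among dependence tests for laws with hidden forest structure. Our lower bounds adapt the argument by which Koller & Megiddo (1994) obtain small sample spaces. Appendix D discusses further work.

## 2 SETUP AND THE COST OF A CERTIFICATE

Fix a decoding state and a reveal set $S=\{1,\dots,m\}$, with $m\ge2$, over a finite vocabulary $\mathcal V$ with $|\mathcal V|\ge2$. The joint law $P$ has full support and marginals $P_i$, and $Q=\bigotimes_iP_i$. The total correlation is $\mathrm{TC}(P)=\mathrm{KL}(P\|Q)=H(Q)-H(P)$. Denoiser outputs are exact, $\log$ is binary, and $h_2$ is the binary entropy.

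Let $y_i$ be a most likely token under $P_i$. Put $\lambda_i=1-P_i(y_i)$, $\lambda(B)=\sum_{i\in B}\lambda_i$ and $\Lambda=\lambda(S)$. A sequence $x$ *deviates* at $i$ if $x_i\ne y_i$, and $K_B(x)$ counts its deviations in $B$.

**Definition 1** (Pointwise excess bits)**.** With $\iota_i(x)=-\log P_i(x_i)$, let
$$e(x)=\sum_i\iota_i(x)-\max_i\iota_i(x)=\log\frac{\min_iP_i(x_i)}{Q(x)},\qquad \mathcal E_t=\{x:e(x)\le t\}.$$

The mean of $e(X)$ is at most the excess bits of $S$. Since $\iota_i(x)\ge\lambda_i$, and since every $x\in\mathcal E_t$ has $Q(x_{S\setminus\{i\}})\ge2^{-t}$ for some $i$,
$$\Lambda\le1+\min_xe(x),\qquad |\mathcal E_t|\le m|\mathcal V|2^t.\tag{1}$$

A *query* $z$ clamps some positions of $S$ to chosen values, and we identify it with the event that $X$ takes those values. One pass returns $P(X_i=v\mid z)$ for all $i$ and $v$. A *design* $\mathcal Z$ is a set of queries that includes the empty query. A law $P'$ is *consistent* if
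$$P'(z,X_i=v)=P(X_i=v\mid z)\,P'(z)\qquad\text{for all }z\in\mathcal Z,\ i\in S,\ v\in\mathcal V.$$

**Definition 2** (Best certificate under a budget)**.** Let $\delta(\mathcal Z)$ and $\beta(\mathcal Z)$ be the maxima of $\mathrm{TV}(P',Q)$ and $\mathrm{TC}(P')$ over consistent laws. Let $\delta_N$ and $\beta_N$ be their minima over designs with at most $N$ queries.

Mixing a consistent law with any positive amount of $P$ gives a full-support law with the same outputs. Hence a procedure whose bound is always valid, and which makes the queries $\mathcal Z$ on $P$, cannot report less than $\delta(\mathcal Z)$ or $\beta(\mathcal Z)$. Our lower bounds therefore cover adaptive and randomized choices of queries.

## 3 WHAT ANCHORS AND POOLS CAN CERTIFY

**Anchors.** Call a design *anchored* if any two of its clamped sets are nested or disjoint. The single anchors, anchor tuples and depth-$T$ chains of Anonymous (2026) are all of this kind. Call two positions *equivalent* if the same queries clamp them.

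**Proposition 3** (Unseparated positions)**.** *Let $P$ be a product of $m$ Bernoulli$(p)$ laws. If a design of $N$ queries has $s$ equivalence classes, then*
$$\beta(\mathcal Z)\ge(m-s)h_2(p),\qquad\delta(\mathcal Z)\ge(1-p)^s-(1-p)^m.$$
*Every design has $s\le2^{N-1}$, and an anchored design has $s\le N$.*

**Pools.** Let $L=\lceil8\ln m\rceil$, and give the positions binary codewords of length $L$ with pairwise distance at least $L/4$ (Appendix A). For $B\subseteq S$, each coordinate of the code splits $B$ into two *pools*. Let $z$ be a query that leaves $B$ masked. The *pooled test of $B$ at $z$* consists of $z$ and, for each of the $2L$ pools $R$, the query that also clamps $R$ to $y_R$.

**Proposition 4** (The pooled test)**.** *The outputs of the pooled test determine an explicit function $\ell(\cdot\mid z)\ge0$ on $\mathcal V^B$ such that every consistent law satisfies $P'(z,X_B=w)\ge P'(z)\,\ell(w\mid z)$ for all $w$, and*
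$$1-\sum_w\ell(w\mid z)\le8\,\mathbb E_P\big[(K_B-1)_+\mid z\big].$$
*If $P=Q$, the right-hand side is at most $4\lambda(B)^2$.*

For an independent set with small $\Lambda$, pooling thus certifies an error of order $\Lambda^2$, where the marginals can leave an error of order $\Lambda$.

## 4 BEYOND PRESCRIBED QUERIES: A BUDGET OF PASSES

### 4.1 Total variation

Recall that $\mathrm{TV}(P,Q)=1-\sum_x\min\{P(x),Q(x)\}$. Counting the overlap only on $\mathcal E_t$ gives
$$T_t=1-\sum_{x\in\mathcal E_t}\min\{P(x),Q(x)\}.$$

**Theorem 5** (Best total-variation certificate)**.** *For every $P$ and every $t\ge0$:*

*(i) For all $N\ge1$, $\ \delta_N\ge T_t-N2^{-t}\min\{1+\Lambda,\ 2+t\}$.*

*(ii) Let $\eta\in(0,1]$ and $M=(t+1)^2/\eta$. Some design of*
$$O\big(2^t\,M\log^2(2M)\,\log m\big)$$
*queries has $\delta(\mathcal Z)\le T_t+\eta$.*

*A design of this size can also be drawn at random from the marginals alone and run in one round. Its outputs give a certificate that is valid for every draw, has expectation at most $T_t+\eta$, and is computable in time polynomial in $m$, $|\mathcal V|$, $2^t$ and $1/\eta$.*

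The implied constant is absolute, and neither bound on the number of passes involves the vocabulary. For an independent set, $T_t=Q(e(X)>t)$. The logarithm of the cost of certifying error $\varepsilon$ is then the upper $\varepsilon$-quantile of $e(X)$, up to the stated slack.

The excess-bit criterion exempts one position of the reveal set. Theorem 5 shows that this exemption persists at every budget, but that the exempt position varies with the outcome: the most surprising token of each sequence is free, and every further bit of surprisal doubles the cost.

### 4.2 Total correlation

**Theorem 6** (Best total-correlation certificate)**.** *For every $P$ and every $t\ge0$:*

*(i) For all $N\ge1$,*
$$\beta_N\ge\mathbb E_P\max\Big\{\log\frac{P(X)}{Q(X)},\ e(X)-t\Big\}-N2^{-t}(1+\Lambda).$$

*(ii) Some design of the size in Theorem 5(ii) has*
$$\beta(\mathcal Z)\le\mathrm{TC}(P)+\sum_{x\notin\mathcal E_t}P(x)\log\frac3{P(x)}+\eta\log\frac{3m|\mathcal V|2^t}{\eta}.$$

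*(iii) If $P=Q$ and $\varepsilon\in(0,\frac12]$, some design of $O\big(2^t|\mathcal V|^2(1+\Lambda)^5\varepsilon^{-3}\log m\big)$ queries has*
$$\beta(\mathcal Z)\le\mathbb E_Q(e(X)-t)_++O\Big(\varepsilon\Big(t+\log\frac{m|\mathcal V|}{\varepsilon}\Big)\Big).$$

When $P=Q$, parts (i) and (iii) have the same leading term.

*Remark* 7 (The vocabulary factor). Some power of $|\mathcal V|$ is necessary in (iii). Take two independent uniform positions on $d$ symbols and $N=\lfloor\sqrt d\rfloor$. The joint table has a $(d-N)\times(d-N)$ submatrix that avoids all clamped values. Moving its mass evenly to its diagonal gives a consistent law with total correlation $(1-N/d)^2\log(d-N)\sim\log d$, whereas $e(X)-\log N\sim\frac12\log d$.

## 5 CONFIDENT POSITIONS AND THE COST OF DECODING

**Corollary 8** (The trade-off for confident positions)**.** *Fix $\lambda>0$, let $P$ be a product of $m$ Bernoulli$(\lambda/m)$ laws, and let $Y\sim\mathrm{Poisson}(\lambda)$. As $m\to\infty$:*

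*(a) Every design with $\log m-N\to\infty$, and every anchored design with $N=o(m)$, has $\beta(\mathcal Z)=(\lambda+o(1))\log m$ and $\delta(\mathcal Z)\ge\Pr(Y\ge1)-o(1)$.*

*(b) If $N/\log m\to\infty$ and $\log N/\log m\to\alpha\in[0,\infty)$, then*
$$\beta_N=\big(\mathbb E(Y-1-\alpha)_++o(1)\big)\log m.$$
*Unless $\alpha$ is a positive integer, also $\delta_N\to\Pr(Y>1+\alpha)$.*

The certificate therefore drops at $\Theta(\log m)$ passes, and any further leading-order gain costs a power of $m$. The first drop suffices for queries to repay their cost. Call a decoder *$\varepsilon$-certified* if it runs a design on each reveal set, commits from the product of marginals, and keeps the sum of the certificates $\delta(\mathcal Z)$ at most $\varepsilon$ on every run.

**Corollary 9** (Queries can pay for themselves)**.** *Let the target consist of $n\ge2$ independent Bernoulli$(1/n)$ positions, and let $\varepsilon\in(0,1)$. Every $\varepsilon$-certified decoder with anchored designs uses at least $(1-3\varepsilon)n$ passes. With pooled tests, $O(\varepsilon^{-1}\log n)$ passes suffice.*

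The lower bound includes decoders that read only the marginals. Neither decoder may assume independence, since each certificate must cover all consistent laws.

## 6 LIMITATIONS AND CONCLUSION

The results assume exact outputs and passes that act within the reveal set. Trained denoisers can fail even to be coherent (Anonymous, 2026), and we report no experiments. Our constants make pooling economical only for large sets. For dependent sets, Theorem 6 brackets the best total-correlation certificate without determining it. Finally, the lower bounds concern certificates that are never wrong. If a constant failure probability is acceptable, $\mathrm{TV}(P,Q)=\mathbb E_Q(1-P(X)/Q(X))_+$ can be estimated within $\eta$ from $O(m/\eta^2)$ passes by the chain rule.

Within this scope, the marginals predict what further passes can achieve: a budget of $N$ certifies the overlap of $P$ and $Q$ on sequences with at most about $\log N$ pointwise excess bits.

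## A PROOFS FOR SECTION 3

### A.1 Proof of Proposition 3

Let $P'$ give all positions of a class one common Bernoulli$(p)$ value, independently across classes. A query clamps whole classes, so each masked position is independent of the clamped ones, and $P'$ is consistent. Its entropy is $sh_2(p)$, and it gives the zero sequence probability $(1-p)^s$. This proves both bounds.

The $N-1$ nonempty queries define at most $2^{N-1}$ classes. In an anchored design, the class of a position is determined by the smallest clamped set containing it, or by the absence of one, so $s\le N$. □

### A.2 Proof of Proposition 4

*The code.* By Hoeffding's inequality, at most a fraction $\exp(-L/8)\le1/m$ of all words lie within distance $L/4$ of a given word. Greedy selection therefore yields $m$ codewords (Gilbert, 1952).

*Validity.* We may assume $P'(z)>0$. Condition both laws on $z$ and suppress it; expectations are under $P$. For a pool $R$, a position $i\in B\setminus R$ and $v\ne y_i$, the outputs determine
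$$g_R(i,v)=P(X_i=v)-P(X_i=v\mid K_R=0)\,(1-\mathbb EK_R)_+.$$
The union bound gives $P'(K_R=0)\ge(1-\mathbb EK_R)_+$, so consistency implies
$$P'(X_i=v,\,K_R\ge1)\le g_R(i,v).$$
Exactly $L$ pools omit $i$, and any other position of $B$ belongs to at least $L/4$ of them. Hence
$$P'(X_i=v,\,K_B\ge2)\le\frac4L\sum_{R\not\ni i}g_R(i,v).$$
Let $y^{i,v}$ be $y_B$ with position $i$ changed to $v$. Define
$$\ell(y_B)=(1-\mathbb EK_B)_+,\qquad\ell(y^{i,v})=\Big(P(X_i=v)-\frac4L\sum_{R\not\ni i}g_R(i,v)\Big)_+,$$
and $\ell=0$ elsewhere. Then $\ell(w)\le P'(X_B=w)$ for all $w$.

*Missing mass.* Fix $R$, and put $a=\mathbb E[K_B\mid K_R=0]$ and $\Delta=P(K_R=0)-(1-\mathbb EK_R)_+$. Then
$$\sum_{i\in B\setminus R}\ \sum_{v\ne y_i}g_R(i,v)=\mathbb E[K_{B\setminus R};\,K_R\ge1]+a\Delta.\tag{2}$$
The identity $P(K_R=0)=1-\mathbb EK_R+\mathbb E(K_R-1)_+$ shows that
$$0\le\Delta\le\min\{P(K_R=0),\ \mathbb E(K_R-1)_+\}.$$
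Since $a\le1+\mathbb E[(K_B-1)_+\mid K_R=0]$, it follows that
$$a\Delta\le\mathbb E(K_R-1)_++\mathbb E[(K_B-1)_+;\,K_R=0].$$
On $\{K_R\ge1\}$ we have $K_{B\setminus R}+(K_R-1)_+=K_B-1$, so (2) is at most $\mathbb E(K_B-1)_+$. Summing over the $2L$ pools gives
$$\sum_w\ell(w)\ge(1-\mathbb EK_B)+\mathbb EK_B-8\,\mathbb E(K_B-1)_+.$$
Under independence, $\mathbb E(K_B-1)_+\le\mathbb E\binom{K_B}2\le\lambda(B)^2/2$. □

## B PROOFS FOR SECTION 4

### B.1 Sparse consistent laws and the proof of Theorem 5(i)

Write $\mu(x)=\min_iP_i(x_i)=2^{e(x)}Q(x)$.

**Lemma 10** (A sparse consistent law)**.** *For every design of at most $N$ queries and every $\mathcal B\subseteq\mathcal V^S$, some consistent law $P'$ equals $P$ outside $\mathcal B$ and satisfies*
$$\sum_{x\in\mathcal B}P'(x)e(x)\ge\sum_{x\in\mathcal B}P(x)e(x),\qquad\sum_{x\in\mathcal B:\,P'(x)>0}\mu(x)\le N(1+\Lambda).$$

*Proof.* For each query $z$, list the event $z$ with weight $1$ and the events $z\cap\{X_i=v\}$, $v\ne y_i$, with weights $P_i(v)$. The total weight is at most $N(1+\Lambda)$, and every listed event containing $x$ has weight at least $\mu(x)$.

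Consider the nonnegative vectors $p$ on $\mathcal B$ that give each listed event the same mass as the restriction of $P$ to $\mathcal B$. They form a nonempty polytope, which is bounded because the empty query fixes the total mass. Choose a vertex maximizing $\sum_xp(x)e(x)$, and extend it by $P$ outside $\mathcal B$. The resulting law is consistent, with the constraints for $v=y_i$ following by subtraction. It satisfies the first inequality by its choice.

At a vertex, the columns of the event–sequence incidence matrix indexed by the support are linearly independent. Some square submatrix using all these columns is therefore nonsingular. A nonzero term of its determinant assigns to each support point a distinct listed event containing it. Summing the weights of these events gives the second inequality. □

*Proof of Theorem 5(i).* Apply Lemma 10 to the complement $\mathcal B$ of $\mathcal E_t$, and put $t'=\max\{t,\min_xe(x)\}$. On $\mathcal B$ we have $Q\le2^{-t'}\mu$, so
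$$\mathrm{TV}(P',Q)=T_t-\sum_{x\in\mathcal B}\min\{P'(x),Q(x)\}\ge T_t-N(1+\Lambda)2^{-t'}.$$
By (1), $1+\Lambda\le2+t'$. The claim follows because $t'\ge t$ and $(2+u)2^{-u}$ decreases for $u\ge0$. □

### B.2 Random blocks and the proof of Theorem 5(ii)

The construction chains pooled tests along random blocks, placing the block of the most surprising token last so that this token is never clamped. Give the positions independent uniform labels in $\{1,\dots,q\}$. A label, or a set of labels, also denotes the positions that carry it.

**Lemma 11** (Early collisions)**.** *Fix $x$ with $K$ deviations. For a label $b$ and a set $W\not\ni b$ of $j$ labels, let $f(j)$ be the expectation over the labeling of $(K_b(x)-1)_+\mathbf 1\{K_W(x)\le t\}$. Then $f$ is nonincreasing and*
$$\sum_{j=0}^{q-1}f(j)\le(t+1)K/q.$$

*Proof.* By symmetry the expectation depends only on $j$, and enlarging $W$ can only decrease it. Generate the labels of the deviations as $\lceil q\omega\rceil$ from independent uniform points of $(0,1)$, with order statistics $\omega_1<\dots<\omega_K$. The sum in the statement equals
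$$\mathbb E\sum_b(K_b-1)_+\mathbf 1\{K_{\{1,\dots,b-1\}}\le t\}.$$
The first point of a contributing block is $\omega_r$ for some $r\le\min\{t+1,K-1\}$, and its other points lie in $(\omega_r,\omega_r+1/q)$. Given $\omega_r$, the expected number of points in this interval is at most $(K-r)/(q(1-\omega_r))$. Since $1-\omega_r\sim\mathrm{Beta}(K-r+1,r)$, we have $\mathbb E(1-\omega_r)^{-1}=K/(K-r)$. Each $r$ thus contributes at most $K/q$. □

*Proof of Theorem 5(ii).* If $\mathcal E_t$ is empty, then $T_t=1$ and the empty query suffices. Otherwise $\Lambda\le t+1$ by (1). Let $q=2^k$ be the least power of two with $q\ge16(k+1)M$, so that $q=O(M\log(2M))$.

*Orders.* For each label $c$, construct an order of the labels that ends with $c$. Split the label range into halves, list the half without $c$ in increasing order, and recurse on the other half.

Let $\mathcal A$ be the set of pairs $(W,b)$ for which $W$ is the set of predecessors of $b$ in one of these orders. The set $W$ is determined by $b$ and by the recursion depth $d\in\{1,\dots,k+1\}$ at which $b$ is listed. Hence $|\mathcal A|\le(k+1)q$. At depth one, $|W|$ takes each value below $q/2$ twice. At the other depths, $|W|\ge q/2$. Since $(q/2)f(q/2)\le\sum_jf(j)$, Lemma 11 gives
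$$\sum_{(W,b)\in\mathcal A}f(|W|)\le2\sum_jf(j)+kq\,f(q/2)\le\frac{2(k+1)(t+1)K}{q}.\tag{3}$$

*Design.* Call an assignment $w$ of the positions in $W$ *heavy* if $Q(X_W=w)\ge2^{-t}$. There are at most $2^t$ heavy assignments. Each has at most $t$ deviations, because a non-modal token has probability at most $\frac12$. For every $(W,b)\in\mathcal A$, run the pooled test of block $b$ at every heavy assignment of $W$. This takes at most $(k+1)q\,2^t(2L+1)$ queries, all determined by the marginals and the labels.

*Certificate.* For $x\in\mathcal E_t$, choose $i$ maximizing $\iota_i(x)$ and take the order that ends with the label of $i$. Every predecessor set $W$ in this order omits $i$, so $Q(x_W)\ge2^{-e(x)}$ and $x_W$ is heavy. Define $\ell(x)=\prod\ell(x_b\mid x_W)$ over the pairs of this order. Applying Proposition 4 successively gives $P'(x)\ge\ell(x)$ for every consistent law, including $P$. Thus
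$$\delta(\mathcal Z)\le U:=1-\sum_{x\in\mathcal E_t}\min\{\ell(x),Q(x)\}\le T_t+D,\qquad D:=\sum_{x\in\mathcal E_t}\big(P(x)-\ell(x)\big).$$
Heavy assignments, and hence $\mathcal E_t$, can be enumerated by depth-first search. By (1), $U$ is computable in the stated time.

*Slack.* Each ratio $\ell(x_b\mid x_W)/P(x_b\mid x_W)$ lies in $[0,1]$, and $1-\prod_j a_j\le\sum_j(1-a_j)$ for such numbers. Therefore
$$D\le\sum_{(W,b)\in\mathcal A}\ \sum_{x:\,x_W\text{ heavy}}P(x)\Big(1-\frac{\ell(x_b\mid x_W)}{P(x_b\mid x_W)}\Big).$$
The inner sum equals $\sum_{w\text{ heavy}}P(X_W=w)\big(1-\sum_u\ell(u\mid w)\big)$. By Proposition 4, it is at most $8\,\mathbb E_P[(K_b-1)_+;\,K_W\le t]$. Averaging over the labels, and using (3) and $\mathbb E_PK_S=\Lambda$, gives
$$\mathbb ED\le\frac{16(k+1)(t+1)\Lambda}{q}\le\eta.\tag{4}$$
Hence $\mathbb EU\le T_t+\eta$, and some labeling has $D\le\eta$. □

### B.3 Proofs of Theorem 6(i) and (ii)

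(i) Apply Lemma 10 to $\mathcal B=\{x:e(x)-t>\log(P(x)/Q(x))\}$, and put $\gamma=N2^{-t}(1+\Lambda)$. Wherever $P'(x)>0$,
$$\log\frac{P'(x)}{Q(x)}=e(x)-t+\log\frac{P'(x)}{2^{-t}\mu(x)}.$$
Multiply by $P'(x)$ and sum over $\mathcal B$. The first two terms contribute at least $\mathbb E_P[e(X)-t;\,\mathcal B]$. By the log-sum inequality, the last contributes at least $P(\mathcal B)\log(P(\mathcal B)/\gamma)\ge-\gamma$. Since $P'=P$ outside $\mathcal B$, the claim follows.

(ii) Choose a design with $D\le\eta$ by (4); if $\mathcal E_t$ is empty, then $D=0$. For a consistent law, put $d(x)=(P(x)-P'(x))_+$. The function $\psi(p)=-p\log p$ satisfies
$$\psi(p)-\psi(p')\le\begin{cases}(p-p')\log(1/p),&p'\le p,\\(p'-p)\log3,&p'>p,\end{cases}$$
where the second case uses $\psi'\ge-\log3$ on $(0,1]$. Since $\sum_x(P'(x)-P(x))_+=\sum_xd(x)$,
$$\mathrm{TC}(P')-\mathrm{TC}(P)=H(P)-H(P')\le\sum_xd(x)\log\frac3{P(x)}.$$
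Outside $\mathcal E_t$, bound $d$ by $P$. On $\mathcal E_t$, the total of $d$ is at most $D\le\eta$, and $d\log(3/P)\le d\log(3/d)$. The last function is concave and increasing on $[0,1]$, so these terms sum to at most $\eta\log(3m|\mathcal V|2^t/\eta)$ by Jensen's inequality and (1). □

### B.4 Proof of Theorem 6(iii)

We construct a partition of $\mathcal V^S$ whose law is nearly determined by the queries, and then bound the entropy within its cells. Put
$$\rho=\frac{\varepsilon}{8(1+\Lambda)},\qquad\sigma=\log\frac{|\mathcal V|}{\rho},\qquad\theta=2^{-t-\sigma}.$$

*Design.* Order the positions so that $\lambda_1\le\dots\le\lambda_m$. Split them greedily into intervals $I_1,\dots,I_r$, each the longest with $\lambda(I_c)\le\rho$, or a singleton if the next position alone exceeds $\rho$. Any two consecutive intervals have total mass above $\rho$, so $r\le1+2\Lambda/\rho$. Let $z_c$ clamp all positions before $I_c$ to their modes, and run the pooled test of $I_c$ at $z_c$.

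For each $c$, grow a tree rooted at $z_c$ that reads the positions after $I_c$ in order and leaves $I_c$ masked. Write $\pi(z)=Q(z\mid z_c)$. A node $z$ is a leaf if $\pi(z)\le\theta$ or no position remains to be read. Otherwise, let $G$ be the longest interval of next positions with $\pi(z)\lambda(G)\le\rho\theta$; in particular, $\lambda(G)\le\rho$.

- If $G$ is empty, split $z$ according to the value of the next position.
- If $G$ is nonempty, run the pooled test of $G$ at $z$. The children of $z$ are $z\cap\{K_G=0\}$ and the *pooled leaf* $z\cap\{K_G\ge1\}$.

Query every node that is not a pooled leaf. Every leaf $A$ either fixes all positions after $I_c$ or has $\pi(A)\le\theta$.

*Size.* In one tree, the internal nodes whose interval $G$ reaches position $m$ are disjoint, so there are at most $1/\theta$ of them. At any other internal node, let $G^+$ be $G$ together with the next position, so that $\pi(z)\lambda(G^+)>\rho\theta$. Along any branch, each position belongs to at most two such sets. Hence $\sum_z\pi(z)\lambda(G^+)\le2\Lambda$.

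Each tree therefore has at most $(1+2\Lambda/\rho)/\theta$ internal nodes, and each costs at most $2L+1+|\mathcal V|$ queries. Summing over the $r$ trees and their root tests gives the stated size.

*The law of the partition.* Let $P'$ be consistent. A split on one position has the same conditional probabilities under $P'$ and $Q$. For a tested interval $G$ with $\lambda(G)\le\rho$ and $P'(z)>0$, Proposition 4 and $Q(K_G=0)\ge\frac12$ give
$$P'(K_G=0\mid z)\le Q(K_G=0)+4\lambda(G)^2\le Q(K_G=0)\exp(8\rho\lambda(G)).$$
Multiplying along $I_1,\dots,I_{c-1}$ and then along a branch shows that $P'(z)\le\exp(8\rho\Lambda)Q(z)$ at every queried node. Multiplying along $I_1,\dots,I_r$ gives the same bound for the sequence $y$.

For a pooled leaf $A$ with parent $z$, we have $P'(A)\le P'(z)\lambda(G)$ and $Q(A)\ge(1-\rho)Q(z)\lambda(G)$. Thus every leaf satisfies
$$P'(A)\le(1-\rho)^{-1}\exp(8\rho\Lambda)\,Q(A).$$
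For $i\in I_c$, consistency gives $P'(z,X_i=v)=P_i(v)P'(z)$ at every queried node of tree $c$. By subtraction, this identity also holds at pooled leaves.

For $x\ne y$, let $\varphi(x)=(i,x_i,A)$, where $i\in I_c$ is the first deviation of $x$ and $A$ is the leaf of tree $c$ containing $x$. Let $y$ form its own cell. Then
$$P'(\varphi=(i,v,A))\le P_i(v)P'(A),\qquad Q(\varphi=(i,v,A))\ge(1-\rho)P_i(v)Q(A).$$
Since $(1-\rho)^2\exp(-8\rho\Lambda)\ge1-\varepsilon$, the law of $\varphi$ under $Q$ is a mixture that gives weight $1-\varepsilon$ to its law under $P'$. There are at most $3m|\mathcal V||\mathcal Z|$ cells, so
$$H_Q(\varphi)\le H(P')+\varepsilon\log(3m|\mathcal V||\mathcal Z|)+h_2(\varepsilon).$$
Using $\Lambda\le m$ to bound $\log|\mathcal Z|$, we obtain
$$\mathrm{TC}(P')\le H_Q(X\mid\varphi)+O\Big(\varepsilon\Big(t+\log\frac{m|\mathcal V|}\varepsilon\Big)\Big).\tag{5}$$

*Entropy within cells.* If $\varphi(x)=(i,x_i,A)$ with $i\in I_c$, then the cell of $x$ has $Q$-mass $Q(x_1,\dots,x_i)\,\pi(A)$. By the two possibilities for a leaf,
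$$-\log Q(x\mid\varphi(x))\le\sum_{j\in I_c,\,j>i}\iota_j(x)+\Big(\sum_{j\ne i}\iota_j(x)-t-\sigma\Big)_+.\tag{6}$$
For $j\in I_c$, the event that the first deviation lies in $I_c$ before $j$ is independent of $X_j$ and has probability at most $\rho$. The first sum in (6) thus has expectation at most $\rho H(Q)$.

For the second term, $\sum_{j\ne i}\iota_j=e+\max_j\iota_j-\iota_i$. We claim that
$$\max_j\iota_j(x)-\iota_i(x)-\sigma\le\xi(x):=\sum_{j:\,x_j\ne y_j}\Big(\log\frac{2^{-\sigma}\lambda_j}{P_j(x_j)}\Big)_+.$$
If the maximum is attained at a modal token, it is at most $\log|\mathcal V|\le\sigma$. If it is attained at a deviation $j$, then $j\ge i$, so $P_i(x_i)\le\lambda_i\le\lambda_j$. Both cases give the claim. Since $(\log u)_+\le u$, we have $\mathbb E_Q\,\xi\le|\mathcal V|2^{-\sigma}\Lambda=\rho\Lambda$. Hence
$$H_Q(X\mid\varphi)\le\mathbb E_Q(e(X)-t)_++\rho H(Q)+\rho\Lambda.$$
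Finally, $h_2(\lambda_j)\le\lambda_j\log m+\log\frac m{m-1}$ gives $H(Q)\le\Lambda\log(m|\mathcal V|)+2$. The last two terms are therefore $O(\varepsilon\log(m|\mathcal V|))$, and (5) completes the proof. □

## C PROOFS FOR SECTION 5

*Proof of Corollary 8.* (a) In both cases $s=o(m)$. Apply Proposition 3 together with $\beta(\mathcal Z)\le H(Q)=(\lambda+o(1))\log m$.

(b) For large $m$, direct evaluation gives
$$\big|e(x)-(K_S(x)-1)_+\log m\big|\le C\,(1+K_S(x)),$$
where $C$ depends only on $\lambda$. The count $K_S$ converges to $Y$ in distribution and has bounded second moment. Consequently,
$$\frac{\mathbb E(e(X)-a\log m)_+}{\log m}\to\mathbb E(Y-1-a)_+\quad\text{for all }a\ge0,$$
and $Q(e(X)>a\log m)\to\Pr(Y>1+a)$ for all noninteger $a>0$.

For the lower bounds, apply Theorems 5(i) and 6(i) with $t=a\log m$ and $a>\alpha$. Their error terms vanish as $m\to\infty$, and we then let $a\downarrow\alpha$.

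For the upper bounds when $\alpha>0$, apply Theorems 5(ii) and 6(iii) with $t=a\log m$, $0<a<\alpha$, and fixed $\eta,\varepsilon$. The designs fit the budget for large $m$. Then let $a\uparrow\alpha$ and $\eta,\varepsilon\downarrow0$.

When $\alpha=0$, use $t=2C$ in Theorem 5(ii), for which $T_t\le Q(K_S\ge2)$, and $t=0$ in Theorem 6(iii). For fixed $\eta$ and $\varepsilon$, both designs have $O(\log m)$ queries, and we conclude in the same way. □

*Proof of Corollary 9.* Conditioning on committed values leaves the remaining positions independent with mean $p=1/n$. By Proposition 3, a step with $m$ positions and an anchored design of $N$ queries has
$$\delta(\mathcal Z)\ge\sum_{j=s}^{m-1}p(1-p)^j\ge\frac{m-N}{3n},$$
because $(1-1/n)^{n-1}\ge\frac13$. The final bound is trivial for singletons. Summing over the steps shows that at least $(1-3\varepsilon)n$ passes are needed.

For the upper bound, split the positions into $O(1/\varepsilon)$ sets of size at most $\max\{1,\lfloor\varepsilon n/4\rfloor\}$. A singleton has certificate zero. For any other set $B$, the function $\ell$ of Proposition 4 lies below $Q$ and below every consistent law, so $\delta(\mathcal Z)\le4\lambda(B)^2\le\varepsilon\lambda(B)$. These certificates sum to at most $\varepsilon$, and each step takes $O(\log n)$ passes. □

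## D BACKGROUND AND RELATED WORK

**Certificates for parallel decoding.** Kasa et al. (2026) certify argmax commits with the Fréchet bound, which is the value $\ell(y_B)$ in Proposition 4. Webb et al. (2026) show that marginals cannot certify the exact independence of undetermined positions. PACT (Li et al., 2026) budgets the summed marginal surprisal of the drawn tokens and bounds dependence under a Markov assumption. Cai & Li (2026) and Chen et al. (2026) control error on average over random orders. Such guarantees need no certificate for the realized sets, so Corollary 9 does not constrain them.

**Low-entropy laws under linear constraints.** The inequality $P(x)\le\min_iP_i(x_i)$, which motivates Definition 1, also underlies the profile bound of Compton et al. (2023). The support size or entropy forced by prescribed low-order marginals is studied by Koller & Megiddo (1994), Karloff & Mansour (1997), Gavinsky & Pudlák (2016) and Albanna et al. (2017). Lemma 10 is a weighted form of the standard support bound for vertices. In those works the constraints are given, whereas we optimize them under a budget.

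**Pooling.** Building pools from error-correcting codes is classical in group testing (Kautz & Singleton, 1964). There the unknown is a set of defective items. Here it is a law on sets of deviations, observed through conditional marginals whose normalizing probabilities are not returned.
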